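# The Tightest Concave Variational Representations of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the restricted variational representation of Ruderman et al. (2012) can be tightened without losing concavity. For each admissible link between critic and density ratio there is a greatest concave lower bound, given by a transport problem. It equals the restricted representation for the canonical link and improves on restriction for the other links. We then find the exact price of concavity when the critic equals the log density ratio up to a monotone distortion of condition number $K$. For the KL divergence, no concave bound guarantees more than the fraction $1/K$ that the restricted bound already recovers. For the Rényi divergence of order $\alpha\in(0,1)$, the restricted bound and its affine refinements have unbounded error. Ours has error at most $\ln S(K)/(1-\alpha)$, where $S$ is Specht's ratio, and no concave bound does better.

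## 1. Introduction

A variational representation writes an $f$-divergence as the maximum of an objective over functions, called critics. When the objective is concave, maximising it over a linear class such as an RKHS is a convex problem (Nguyen et al., 2010). Ruderman et al. (2012) tightened the standard objective by restricting a convex dual to probability measures. Their objective is still concave, and for the Kullback-Leibler (KL) divergence it is that of Donsker & Varadhan (1983).

Restriction amounts to adding the best constant to the critic (Ben-Tal & Teboulle, 2007; Agrawal & Horel, 2021). Birrell et al. (2022) went further by optimising over larger families of transformations. Their objectives are tighter at each critic but are in general not concave. Moreover, affine transformations cannot change the maximum over a linear class that contains the constants. This leaves open whether any concave objective does substantially better than restriction.

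We answer this question in two ways. The rest of this section identifies the greatest concave objective with a prescribed optimal critic, and section 2 derives the resulting RKHS estimator. Section 3 drops the prescription and proves sharp lower bounds on the error of all concave, and even quasi-concave, objectives. The restricted objective meets the bound for KL. For Rényi divergences of order below one it misses by an unbounded amount, while the new objective meets the bound exactly.

The construction borrows the idea of an envelope of tangent planes from Fitzpatrick (1988). Rakotomandimby et al. (2024) used that idea to tighten Fenchel-Young losses one example at a time, whereas our envelope couples the two distributions. The benchmark in section 3 is a single-index model with a bi-Lipschitz link. Gollakota et al. (2023) give squared-error guarantees for convex losses in such models.

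### 1.1. Objectives and Links

Throughout, $f:[0,\infty)\to\mathbb R$ is continuous, smooth with $f''>0$ on $(0,\infty)$, and satisfies $f(1)=0$. We put $\mathbb I_f(P,Q)=\mathbb E_Q[f(dP/dQ)]$ if $P\ll Q$ and $+\infty$ otherwise, and $f^\star(s)=\sup_{r\ge0}\{rs-f(r)\}$. Critics $\phi$ are bounded and measurable.

An *objective* assigns a value $J(\mu,\nu)\in[-\infty,\infty)$ to each pair of compactly supported distributions on $\mathbb R$. We write $J(\phi;P,Q)$, or just $J(\phi)$, when $\mu,\nu$ are the laws of the scores $\phi$ under $P,Q$. Random variables also stand for their laws.

An objective is *valid* if $J(\phi;P,Q)\le\mathbb I_f(P,Q)$ always holds. It is *concave*, or *quasi-concave*, if it is so as a function of $\phi$ for every $P,Q$. This includes mutually singular pairs, as empirical measures usually are. Taking coordinate maps as critics shows that a concave objective satisfies

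$$J\Big(\sum_i\lambda_iU_i,\sum_i\lambda_iV_i\Big)\ge\sum_i\lambda_iJ(U_i,V_i)\tag{1}$$

for all bounded random vectors $(U_i)$, $(V_i)$ and convex weights $\lambda_i$. For a quasi-concave objective the right side becomes $\min_iJ(U_i,V_i)$. The restricted objective is

$$J^R(\phi)=\mathbb E_P[\phi]-\sup\big\{\mathbb E_Q[r\phi-f(r)]:r\ge0,\ \mathbb E_Q[r]=1\big\}.$$

A *link* is a smooth map $\ell$ from $(0,\infty)$ onto an open interval $T$, with $\ell'>0$. An objective *has link $\ell$* if it equals $\mathbb I_f(P,Q)$ at $\phi=\ell(dP/dQ)$ whenever $dP/dQ$ is bounded away from $0$ and $\infty$. Set

$$\rho=\ell^{-1},\qquad a=f'\circ\rho,\qquad b=\rho a-f\circ\rho,\qquad w=b'\circ\ell.$$

Then $b'=\rho a'>0$ and $f(r)\ge ra(t)-b(t)$, with equality only at $r=\rho(t)$. Hence

$$L_\ell(\phi)=\mathbb E_P[a(\phi)]-\mathbb E_Q[b(\phi)]$$

is valid and has link $\ell$. We set it to $-\infty$ unless the scores lie in a compact subset of $T$. Objectives of this form are used by Nowozin et al. (2016).

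We call $\ell$ *admissible* if $a$ is concave, $b$ is convex and $w(0+)=0$. The first two conditions say that the corresponding composite loss is convex (Reid & Williamson, 2010). The third follows from them if $T$ is unbounded below, because $b\ge-f(0)$. The *canonical* link $\ell=f'$ is admissible, with $w(r)=r$. For every admissible link, $w$ is nondecreasing and $w(r)/r$ is nonincreasing, so

$$w(r)\le w(1)(1+r).\tag{2}$$

### 1.2. The Greatest Concave Representation

A *splitting* of $(\mu,\nu)$ is a finite family of pairs of nonzero positive measures $(\mu_k,\nu_k)$ with sums $\mu$ and $\nu$. Let $p_k,q_k$ be their masses, let $\bar u_k,\bar v_k$ be their means after normalisation, and let $r_k=p_k/q_k$. Define

$$J_\ell(\mu,\nu):=\inf_{\text{splittings}}\ \sum_kq_k\big\{f(r_k)+w(r_k)(\bar u_k-\bar v_k)\big\}.\tag{3}$$

We call the sum the *cost* of the splitting. The infimum is finite by Jensen's inequality and (2).

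**Theorem 1.** *Let $\ell$ be admissible.*

*(i) $J_\ell(\mu,\nu)$ is the supremum of $\mathbb E_\mu[A]-\mathbb E_\nu[B]$ over bounded Borel functions $A$ on $\operatorname{supp}\mu$ and $B$ on $\operatorname{supp}\nu$ such that*

$$rA(u)-B(v)\le f(r)+w(r)(u-v)\quad\text{for all }r>0\text{ and all }u,v.\tag{4}$$

*(ii) $J_\ell$ is valid, is concave, has link $\ell$, and satisfies $J_\ell(\phi)\ge\sup_cL_\ell(\phi+c)$. Every valid concave objective $J$ with link $\ell$ satisfies $J\le J_\ell$.*

*(iii) If $\ell=f'$ then $J_\ell=J^R$. If $\ell$ is not an affine function of $f'$, there are $P,Q$ on two points and a critic with $J_\ell(\phi)=\mathbb I_f(P,Q)>\sup_cL_\ell(\phi+c)$.*

Thus no valid concave objective with the canonical link exceeds the restricted one at even a single critic. For every essentially different admissible link, adding the best constant falls short of what concavity allows.

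*Proof. Duality.* Average (4), with $r=r_k$, over the $k$th pair of a splitting, multiply by $q_k$ and sum. This shows that the supremum is at most $J_\ell$.

For the converse, first fix finitely many atoms $u_i$ and $v_j$. Let $\Psi(p,q)$ be the infimum (3) for positive weight vectors $p,q$, not necessarily normalised. It is finite and positively homogeneous. It is also subadditive, since splittings can be concatenated. It therefore has a linear minorant $\langle A,p\rangle-\langle B,q\rangle$ that is exact at any given $(p,q)$. Compare this minorant with the cost of the one-piece splitting and let the weights tend to $(re_i,e_j)$. The result is (4), which proves (i) for finite supports.

In general, cut the supports into finitely many Borel cells of positive mass and diameter at most $\delta$. Move the $\mu$-mass of each cell to its infimum and the $\nu$-mass of each cell to its supremum. Any $A,B$ feasible for the rounded pair give step functions feasible for $(\mu,\nu)$. Any splitting of the rounded pair lifts to a splitting of $(\mu,\nu)$, at an extra cost of at most $4w(1)\delta$ by (2). Letting $\delta\to0$ proves (i).

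*Properties of $J_\ell$.* The splittings of $(\mu,\nu)$ are the images under $\phi$ of the splittings of $(P,Q)$. For each of the latter the cost is affine in $\phi$ and unchanged by adding a constant. So $J_\ell$ is concave and shift invariant.

Let $\mu\ll\nu$ have density $r(\cdot)$. Where $r(v)>0$, use (4) with $u=v$. Where $r(v)=0$, let $r\to0$ in (4). In both cases $r(v)A(v)-B(v)\le f(r(v))$ for $\nu$-almost every $v$, the first term being zero in the second case. Integration and data processing give validity.

Bounding $a$ and $b$ by their tangents at $\ell(r)$ shows that $(A,B)=(a,b)$ satisfies (4). Hence $J_\ell\ge L_\ell$, and $J_\ell$ has link $\ell$.

*Maximality.* Let $J$ be valid and concave with link $\ell$, and fix a splitting of $(\mu,\nu)$. We show that $J(\mu,\nu)$ is at most its cost. Choose $[s_0,s_1]\subset T$ with every $\ell(r_k)$ in its interior. Let $C_0$ bound the distance between points of this interval and points of either support.

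For small $\eta>0$, put $\eta'=\eta(s_1-s_0)^{-1}\int_{s_0}^{s_1}ds/\rho(s)$. By the intermediate value theorem there are triangular probability densities $\zeta_k$ of width $\eta$ with $\int\rho\zeta_k=(1-\eta)r_k/(1-\eta')$. Their centres tend to $\ell(r_k)$ as $\eta\to0$. Define $(U,Z)$ and $(V,Z')$ as the following mixtures, with independent coordinates in each component.

- With probability $(1-\eta)p_k$, $U\sim\mu_k/p_k$ and $Z$ has density proportional to $\rho\zeta_k$. With probability $\eta$ (the *background*), $U\sim\mu$ and $Z$ is uniform on $[s_0,s_1]$.
- With probability $(1-\eta')q_k$, $V\sim\nu_k/q_k$ and $Z'$ has density $\zeta_k$. With probability $\eta'$ (the *background*), $V\sim\nu$ and $Z'$ has density proportional to $1/\rho$ on $[s_0,s_1]$.

Then $U\sim\mu$, $V\sim\nu$, and the density ratio of $Z$ to $Z'$ is $\rho$. Consequently

$$J(Z,Z')=\mathbb I_f(Z,Z')=\mathbb E[a(Z)]-\mathbb E[b(Z')]=:I_0,\qquad\mathbb E[a'(Z)Z]=\mathbb E[b'(Z')Z'].$$

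Let $\tilde Z=s_0+s_1-Z$ on the background and $\tilde Z=Z$ elsewhere, so that $\tilde Z$ has the law of $Z$. With $\gamma=2C_0/(s_1-s_0)$, put

$$U_\epsilon=(1-\epsilon-\gamma\epsilon)Z+\gamma\epsilon\tilde Z+\epsilon U,\qquad V_\epsilon=(1-\epsilon)Z'+\epsilon V.$$

The reflected term keeps the support of $U_\epsilon$ inside that of $V_\epsilon$. By validity and (1),

$$\mathbb I_f(U_\epsilon,V_\epsilon)\ge(1-\epsilon)I_0+\epsilon J(\mu,\nu).\tag{5}$$

We now bound the left side. Below, $C$ is independent of $\eta$, while the $O(\cdot)$ terms are for $\epsilon\to0$ with $\eta$ fixed. Given $U$, the background part of $U_\epsilon$ fills an interval whose ends lie between $C_0\epsilon$ and $3C_0\epsilon$ inside those of $[s_0,s_1]$. Given $V$, the ends for $V_\epsilon$ lie within $C_0\epsilon$ of $s_0$ and $s_1$.

Let $r_\epsilon$ be the density ratio of $U_\epsilon$ to $V_\epsilon$. On $[s_0+3C_0\epsilon,s_1-3C_0\epsilon]$ we have $r_\epsilon=\rho+O(\epsilon)$, because the component densities are Lipschitz and the background is bounded below. Outside this interval only the backgrounds contribute. There $r_\epsilon\le C$, and $V_\epsilon$ has mass at most $C\eta\epsilon$.

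The gap $f(r)-ra(z)+b(z)$ is bounded on compact subsets of $[0,\infty)\times T$ and vanishes to second order at $r=\rho(z)$. Integrating it at $r=r_\epsilon(z)$ against the law of $V_\epsilon$, and then expanding $a$ and $b$, gives

$$\begin{aligned}\mathbb I_f(U_\epsilon,V_\epsilon)&\le\mathbb E[a(U_\epsilon)]-\mathbb E[b(V_\epsilon)]+C\eta\epsilon+O(\epsilon^2)\\&\le I_0+\epsilon\big\{\mathbb E[a'(Z)U]-\mathbb E[b'(Z')V]+C\eta\big\}+O(\epsilon^2).\end{aligned}$$

The second line uses $\Pr(\tilde Z\ne Z)\le\eta$. Comparing with (5) and letting $\epsilon\to0$,

$$J(\mu,\nu)\le I_0+\mathbb E[a'(Z)U]-\mathbb E[b'(Z')V]+C\eta.$$

As $\eta\to0$ the right side tends to the cost of the splitting, since $p_ka'(\ell(r_k))=q_kw(r_k)$. This proves (ii).

*The canonical link.* Let $w(r)=r$. If $A,B$ satisfy (4) and $c=\sup_u\{A(u)-u\}$, then $B(v)\ge f^\star(v+c)$. This gives the first inequality in

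$$J_\ell(\phi)\le\sup_c\big\{\mathbb E_P[\phi+c]-\mathbb E_Q[f^\star(\phi+c)]\big\}\le J^R(\phi)\le J_\ell(\phi).\tag{6}$$

The second is Fenchel's inequality. For the third, a splitting $(P_k,Q_k)$ defines the density $r=\sum_kr_k\,dQ_k/dQ$. By Jensen's inequality its cost is at least $\mathbb E_P[\phi]-\mathbb E_Q[r\phi-f(r)]$.

*Other links.* If $a$ is not affine, choose $t_0$ with $a''(t_0)<0$. Then choose $t_1<t_0<t_2$ with $\rho(t_1)<1<\rho(t_2)$ and $b'(t_1)<b'(t_0)$. Take $P,Q$ on two points with density ratios $\rho(t_1),\rho(t_2)$. Give these points the scores $u_1=t_1$ and $u_2=t_2-\delta$, and put $A(u_i)=a(t_i)$ and $B(u_i)=b(t_i)$.

Constraint (4) holds when $\delta=0$. For $\delta>0$ it becomes harder only at $(u,v)=(u_2,u_1)$, where it requires, for all $t\in T$,

$$\delta\le\int_t^{t_2}\Big(1-\frac{a'(s)}{a'(t)}\Big)ds+\int_{t_1}^t\Big(1-\frac{b'(s)}{b'(t)}\Big)ds.$$

Both terms are nonnegative. For $t\le t_0$ the first is at least its positive value at $t_0$, and for $t\ge t_0$ the same holds for the second. So some $\delta>0$ is feasible, and then $J_\ell(\phi)=\mathbb I_f(P,Q)$.

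On the other hand, every shift of $\phi$ misses $t_1$ or $t_2$ by at least $\delta/2$. The concave function $\rho(t_i)a-b$ is maximised only at $t_i$. Hence $L_\ell(\phi+c)$ stays bounded away from $\mathbb I_f(P,Q)$. $\square$

The maximality argument did not use admissibility, and it shows that the conditions on $a$ and $b$ are necessary. Take a finitely supported pair with density ratio $\rho$ and split it into its atoms. Exchange a mass $\epsilon$ of $\mu$ between the pieces at $t_1<t_2$. The cost changes by $\epsilon(t_2-t_1)(a'(t_1)-a'(t_2))$, which must be nonnegative if a valid concave objective has link $\ell$. Exchanging mass of $\nu$ shows likewise that $b'$ is nondecreasing.

## 2. Estimation in an RKHS

Let $P_n,Q_n$ be the empirical measures of samples $x_1,\dots,x_n$ and $y_1,\dots,y_n$. Let $\mathcal H$ be an RKHS with bounded feature map $\Phi$. For an admissible link and $\lambda>0$, define

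$$E_\ell(P_n,Q_n):=\sup_{h\in\mathcal H}\Big\{J_\ell(h;P_n,Q_n)-\frac\lambda2\|h\|_{\mathcal H}^2\Big\}.$$

By Theorem 1(i) and the representer theorem, this is a finite-dimensional convex program. Its variables are $h$ and $2n$ numbers $A_i,B_j$, with one constraint for each pair $(x_i,y_j)$. Its dual is as follows.

**Theorem 2.** *For a splitting of $(P_n,Q_n)$, let $\bar\Phi_k^P$ and $\bar\Phi_k^Q$ be the mean feature vectors of its $k$th pair. Then*

$$E_\ell(P_n,Q_n)=\inf_{\text{splittings}}\Big\{\sum_kq_kf(r_k)+\frac1{2\lambda}\Big\|\sum_kq_kw(r_k)\big(\bar\Phi_k^P-\bar\Phi_k^Q\big)\Big\|_{\mathcal H}^2\Big\}.$$

*Proof.* Write $c\ge0$ for the first sum and $m$ for the vector inside the norm, so that $J_\ell(h)=\inf\{c+\langle h,m\rangle\}$. The inequality "$\le$" follows by completing the square.

The attainable pairs $(c,m)$ form a convex set in a finite-dimensional space, since splittings can be mixed. Let $(c_0,m_0)$ minimise $c+\|m\|^2/2\lambda$ over its closure. First-order optimality gives $c+\langle m_0,m\rangle/\lambda\ge c_0+\|m_0\|^2/\lambda$ for every attainable pair. So $h=m_0/\lambda$ gives "$\ge$". $\square$

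For the canonical link, the norm is the maximum mean discrepancy between $P_n$ and a reweighting of $Q_n$. This recovers program (9) of Ruderman et al. (2012). For other links both samples are reweighted.

The constraint (4) is explicit for the $\alpha$-divergences. For $0<\alpha<1$ put

$$f_\alpha(r)=\alpha r+1-\alpha-r^\alpha,\qquad\kappa=\alpha(1-\alpha).$$

For $P\ll Q$ we have $\mathbb I_{f_\alpha}=1-C_\alpha$, where $C_\alpha=\int(dP)^\alpha(dQ)^{1-\alpha}$ is the *affinity*. The Rényi divergence is $D_\alpha=\ln C_\alpha/(\alpha-1)$.

**Corollary 3.** *For $f=f_\alpha$ the link $\ell=\ln$ is admissible, and*

$$1-J_{\ln}(\mu,\nu)=\inf\big\{\alpha\mathbb E_\mu[g_1]+(1-\alpha)\mathbb E_\nu[g_2]\big\},$$

*where the infimum is over bounded Borel functions $g_1,g_2\ge0$ on the respective supports such that*

$$g_1(u)^\alpha g_2(v)^{1-\alpha}\ge1-\kappa(u-v)\quad\text{for all }u,v.\tag{7}$$

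*Proof.* Here $a(t)=\alpha(1-e^{-(1-\alpha)t})$, $b(t)=(1-\alpha)(e^{\alpha t}-1)$ and $w(r)=\kappa r^\alpha$. With $A=\alpha(1-g_1)$ and $B=(1-\alpha)(g_2-1)$, constraint (4) reads

$$\alpha r^{1-\alpha}g_1(u)+(1-\alpha)r^{-\alpha}g_2(v)\ge1-\kappa(u-v).$$

Letting $r\to\infty$ and $r\to0$ forces $g_1,g_2\ge0$. The infimum of the left side over $r$ is then $g_1(u)^\alpha g_2(v)^{1-\alpha}$. $\square$

### 2.1. Connections with Unbalanced Optimal Transport

Substituting $g_1=e^{-(1-\alpha)\psi_1}$ and $g_2=e^{\alpha\psi_2}$ turns (7) into the Kantorovich constraint

$$\psi_1(u)-\psi_2(v)\le c(u-v),\qquad c(z)=-\kappa^{-1}\ln(1-\kappa z),$$

with $c(z)=+\infty$ for $z\ge1/\kappa$. Corollary 3 therefore has the form of the dual of an entropy-transport problem between the two score distributions (Liero et al., 2018).

The Rényi representation of Birrell et al. (2021) corresponds to the smaller cost $c(z)=z$. For that cost the optimal potentials are just the score plus a constant. The extra room in $c(z)\ge z$ lets the potentials recalibrate the critic nonlinearly, while $c(0)=0$ preserves validity. The room disappears in the KL limit $\alpha\to1$.

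## 3. Worst-Case Comparison

Theorem 1 compares objectives that share a link. We now compare all valid quasi-concave objectives, without requiring them to have a link or to be exact anywhere.

### 3.1. Method

Call $(P,Q,\phi)$ *$K$-distorted* if $\ln(dP/dQ)=G(\phi)$, where all chord slopes of $G:\mathbb R\to\mathbb R$ lie in $[m,Km]$ for some $m>0$. It suffices to check the slopes on the range of $\phi$ and interpolate. Such a critic is a sufficient statistic, so any loss is due to the objective. We measure performance by

$$\hat J:=\sup_{\theta,c\in\mathbb R}J(\theta\phi+c;P,Q).$$

This already includes the affine refinements of Birrell et al. (2022). Our guarantees are for shift-invariant objectives, so they extend to any linear class containing $\phi$. Both lower bounds for quasi-concave objectives rest on the following lemma.

**Lemma 4.** *Let $J$ be valid and quasi-concave, and let $(U_i)_{i\le2N}$ and $(V_i)_{i\le2N}$ be bounded random vectors. Then for some $i$,*

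$$\sup_{\theta,c}J(\theta U_i+c,\theta V_i+c)\le\tau:=\max_{|I|=N}\ \mathbb I_f\Big(\sum_{j\in I}U_j,\sum_{j\in I}V_j\Big).$$

*Proof.* Otherwise, for each $i$ choose $\theta_i,c_i$ giving a value above $\tau\ge0$. Validity forces $\theta_i\ne0$, so some $N$ of the $\theta_i$ share a sign. Let $I$ be their index set, and mix the corresponding critics with weights proportional to $1/|\theta_i|$. By quasi-concavity the mixture has a value above $\tau$. But it is an invertible affine image of the pair of sums over $I$, which contradicts validity. $\square$

We also use a *padding* step for affinities. Take two equivalent finite measures with bounded log ratio, and scale both by a factor $\epsilon_0$ that makes their masses smaller than $1/2$. For large $M$ they can be completed to probability measures by two common atoms with log ratios $\pm M$. These atoms add at most $e^{-\alpha M}+e^{-(1-\alpha)M}$ to the affinity, which we make as small as we wish. Their scores are chosen by continuing $G$ with a slope in its allowed range.

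### 3.2. Results

For $K>1$ let

$$S(K)=\frac{(K-1)K^{1/(K-1)}}{e\ln K}$$

be the ratio of Specht (1960). For example, $S(2)\approx1.06$ and $S(10)\approx1.86$. Table 1 summarises the results. In its last column the estimate of $D_\alpha$ is $\ln(1-\hat J)/(\alpha-1)$.

*Table 1.* Exact worst-case performance over $K$-distorted triples, for any $K>1$.

| Objective | Fraction of KL recovered | Error in $D_\alpha$, $0<\alpha<1$ |
|---|---|---|
| Restricted (Ruderman et al., 2012) | $1/K$ | $\infty$ |
| Log link with affine refinement (Birrell et al., 2021; 2022) | $1/K$ | $\infty$ |
| $J_{\ln}$ | $1/K$ | $\ln S(K)/(1-\alpha)$ |
| Best valid quasi-concave objective | $1/K$ | $\ln S(K)/(1-\alpha)$ |

**Theorem 5.** *Let $f(r)=r\ln r$ and $K>1$.*

*(a) Every $K$-distorted triple satisfies $\hat J^R\ge KL(P,Q)/K$.*

*(b) For every valid quasi-concave $J$ and $\epsilon>0$, there is a $K$-distorted triple on a finite space with $KL(P,Q)\ge1/\epsilon$ and $\hat J\le(1/K+\epsilon)KL(P,Q)$.*

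*Proof.* (a) Let $r=dP/dQ$ and $\psi=m(\phi-G^{-1}(0))$. At each point, $\psi$ is $\ln r$ times a number in $[1/K,1]$. The function $s\mapsto rs-e^s+1$ is concave, vanishes at $0$, and is maximised at $\ln r$. Therefore

$$J^R(\psi)\ge\mathbb E_Q[r\psi-e^\psi+1]\ge K^{-1}\mathbb E_Q[r\ln r-r+1]=KL(P,Q)/K.$$

(b) Fix $K'\in(1,K)$ and $N\ge2$, and put $R=K'(N-1)$. Let $M\to\infty$ and $M_j=M^j$. We build the vectors of Lemma 4 from blocks $j=1,\dots,2N$. Block $j$ has three outcomes $x_0,x_1,x_2$ for $U$ and three outcomes $y_0,y_1,y_2$ for $V$, with probabilities

$$\big(M_j^{-2},\ M_j^{-1},\ M_j^{-2}\big)\qquad\text{and}\qquad\big(e^{-M_j/\sqrt M},\ e^{-M_j},\ e^{-RM_j}\big).$$

With the remaining probability, all coordinates of $U$, respectively $V$, are zero. In block $j$, the variables $U_i$ and $V_i$ take a common base value $\beta_{ij}$, except that

- if $j=i$, the outcomes $x_1,x_2,y_2$ are raised by $(N-1)M_j$;
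- if $j\ne i$, the outcomes $x_2,y_1,y_2$ are raised by $M_j$.

So $U_i$ and $V_i$ live on the same $4N+1$ points. Their log ratio is $o(1)$ at zero and $(1+o(1))M_j/\sqrt M$ at the lower point of block $j$. At the upper point it is $(R+o(1))M_j$ if $j=i$, and $(1+o(1))M_j$ otherwise. These values increase along the blocks.

Choose the $\beta_{ij}$ so that the log ratio has slope $1$ from zero to the first block and between consecutive blocks. Within a block the slope is $K'+o(1)$ or $1+o(1)$. For large $M$, each pair $(U_i,V_i)$ with the identity critic is therefore $K$-distorted. Only the upper point of block $i$ contributes more than $o(1)$ to its divergence, so $KL(U_i,V_i)=R+o(1)$.

Now sum the coordinates over a set $I$ of size $N$. In a block $j\in I$, both $x_1$ and $y_1$ are raised by $(N-1)M_j$, so $x_k$ and $y_k$ receive the same score for each $k$. This block contributes $1+o(1)$ to the divergence. A block $j\notin I$ keeps its two-point form and contributes $o(1)$, as does the point zero.

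Hence $\tau=N+o(1)$, and by Lemma 4 some pair has

$$\hat J/KL\le\frac{N+o(1)}{K'(N-1)+o(1)}.$$

Take $K'$ close to $K$, then $N$ large, then $M$ large. $\square$

Call an objective *separable* if it equals $\mathbb E_\mu[A]-\mathbb E_\nu[B]$ for a fixed concave $A:\mathbb R\to[-\infty,\infty)$ and a fixed convex $B:\mathbb R\to(-\infty,\infty]$, with $rA(u)-B(u)\le f(r)$ for all $r>0$ and all $u$. By (6), $\hat J^R$ is the performance of a separable objective. The same holds for the second row of Table 1, with $(A,B)=(a,b)$.

**Theorem 6.** *Let $f=f_\alpha$ with $0<\alpha<1$, and let $K>1$.*

*(a) Every $K$-distorted triple satisfies $C_\alpha\le1-\hat J_{\ln}\le S(K)C_\alpha$.*

*(b) For every valid quasi-concave $J$ and $\epsilon>0$, some $K$-distorted triple has $1-\hat J\ge(S(K)-\epsilon)C_\alpha$.*

*(c) For every separable $J$ and $\Gamma>1$, some $K$-distorted triple on five points has $1-\hat J\ge\Gamma C_\alpha$.*

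*Proof.* (a) The first inequality is validity. For the second, let $\xi=K\ln K/(K-1)$. The convex function $e^{\sigma-1}/\sigma$ equals $S(K)$ at both ends of $[\xi/K,\xi]$, so it is at most $S(K)$ on that interval. Rescale $\phi$ so that the chord slopes of $G$ lie in this interval, and take

$$g_1=S(K)e^{-(1-\alpha)G},\qquad g_2=S(K)e^{\alpha G}.$$

Write $G(u)-G(v)=\sigma(u-v)$ with $\sigma\in[\xi/K,\xi]$. Since $e^{y-1}\ge y$,

$$g_1(u)^\alpha g_2(v)^{1-\alpha}=S(K)e^{-\kappa\sigma(u-v)}\ge\sigma^{-1}e^{\sigma(1-\kappa(u-v))-1}\ge1-\kappa(u-v).$$

So (7) holds. Both $\mathbb E_\mu[g_1]$ and $\mathbb E_\nu[g_2]$ equal $S(K)C_\alpha$, and Corollary 3 applies.

(b) Fix $K'\in(1,K)$, $p\in(0,1)$ and $N$, and put $d=\kappa^{-1}\ln K'$. Let $\Lambda\to\infty$. Choose a smooth $\chi:[0,\Lambda]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[\sqrt\Lambda,\Lambda-\sqrt\Lambda]$, with $\chi',\chi''\to0$ uniformly. For $0\le s\le d$ and large $\Lambda$, the map $H_s(x)=x+s\chi(x)$ is an increasing diffeomorphism of $[0,\Lambda]$.

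On this interval consider the measures $m_1=e^{(1-\alpha)x}dx$ and $m_2=e^{-\alpha y}dy$. The log ratio of the image of $m_1$ under $H_s$ to $m_2$, at $u=H_s(x)$, is

$$(1-\alpha)x+\alpha u-\ln H_s'(x).$$

It runs from $0$ to $\Lambda$ with slope $1+o(1)$ in $u$. The affinity of these two measures is

$$\int_0^\Lambda e^{-\kappa s\chi(x)}H_s'(x)^{1-\alpha}\,dx=\Lambda\big(e^{-\kappa s}+o(1)\big).\tag{8}$$

Take one block for each $\omega\in\{0,1\}^{2N}$. Let $\pi$ be the product Bernoulli($p$) law, and let the levels $t_\omega$ be distinct multiples of $2\Lambda$. Block $\omega$ carries the measure $\pi(\omega)e^{(1-\alpha)t_\omega}m_1$ for $U$ and $\pi(\omega)e^{-\alpha t_\omega}m_2$ for $V$. These factors add $t_\omega$ to the log ratio and multiply the affinity by $\pi(\omega)$. In this block set

$$(U_i,V_i)=\begin{cases}(\beta_{i\omega}+H_d(x),\ \beta_{i\omega}+y)&\text{if }\omega_i=0,\\(\beta_{i\omega}+K'x,\ \beta_{i\omega}+K'y)&\text{if }\omega_i=1.\end{cases}$$

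Order the blocks by level, and choose the $\beta_{i\omega}$ so that the log ratio has slope $1$ across the gaps. Finally apply padding, with the same masses for every $i$ and an added affinity of $o(\epsilon_0\Lambda)$.

All slopes are $1+o(1)$ or $1/K'$, so each pair is $K$-distorted for large $\Lambda$. Put $z(p)=1-p+pK'$. By (8), each pair has affinity

$$\epsilon_0\Lambda\big(z(p)/K'+o(1)\big).$$

Now sum over a set $I$ of size $N$, and let $\hat p$ be the fraction of $i\in I$ with $\omega_i=1$. The blocks remain disjoint. In block $\omega$ the two sums are a common affine image of $(H_s(x),y)$, with $s=d(1-\hat p)/z(\hat p)$. The laws of the sums are thus equivalent, and their affinity is

$$\epsilon_0\Lambda\Big(\mathbb E_\pi\big[(K')^{-(1-\hat p)/z(\hat p)}\big]+o(1)\Big).$$

By Lemma 4, some pair has $1-\hat J$ at least this large. Let $\Lambda\to\infty$ and then $N\to\infty$. By the law of large numbers, the ratio of the two affinities tends to

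$$\frac{(K')^{\,1-(1-p)/z}}{z}=\frac{e^{\xi'(1-1/z)}}z,\qquad z=z(p),\quad\xi'=\frac{K'\ln K'}{K'-1}.$$

Since $1<\xi'<K'$, we may choose $p$ so that $z=\xi'$. The ratio is then $e^{\xi'-1}/\xi'=S(K')$, which tends to $S(K)$ as $K'\to K$.

(c) Put $g_1=1-A/\alpha$, $g_2=1+B/(1-\alpha)$, and

$$F_t(u)=\alpha e^{(1-\alpha)t}g_1(u)+(1-\alpha)e^{-\alpha t}g_2(u).$$

Separability says that each $F_t$ is convex and at least $1$. In particular $g_1,g_2\ge0$ wherever both are finite. A point with log ratio $t$, score $u$ and affinity $\epsilon_0$ contributes $\epsilon_0F_t(u)$ to $1-J$.

The sets $E_t=\{u:F_t(u)\le4\Gamma\}$ are intervals. If $u\in E_t\cap E_{t'}$ with $t<t'$, then for $s=(1-\alpha)t'+\alpha t$,

$$1\le F_s(u)\le e^{-\kappa(t'-t)}\big(F_t(u)+F_{t'}(u)\big)\le8\Gamma e^{-\kappa(t'-t)}.$$

So the intervals $E_{kd_0}$, $k\in\mathbb Z$, are disjoint when $d_0>\kappa^{-1}\ln(8\Gamma)$.

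Take three points with scores $i=0,1,2$, equal affinities, and log ratios $t_i=d_0(iW+k_i)$, where $k_i\in\{1,\dots,n\}$. Apply padding so that each has affinity $\epsilon_0$ and $C_\alpha\le4\epsilon_0$. For $W$ large compared with $n$, all $n^3$ of these triples are $K$-distorted.

If such a triple has $1-\hat J<\Gamma C_\alpha$, then some $(\theta,c)$ satisfies $c+i\theta\in E_{t_i}$ for $i=0,1,2$. The endpoints of the relevant intervals define at most $6n$ lines in the $(\theta,c)$ plane. These cut the plane into $O(n^2)$ vertices, edges and open regions, on each of which all memberships are constant. By disjointness, each of them serves at most one triple. For large $n$ some triple is therefore not served. $\square$

### 3.3. Discussion

The two cases differ sharply. For KL, a fixed fraction of an arbitrarily large divergence can be lost, and no change of concave objective prevents this. For $\alpha<1$ the loss can be held to a constant, independent of the divergence and the dimension. The objective that achieves this does not need to know $K$ or $G$.

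Part (c) explains why earlier concave bounds miss this guarantee. With a fixed pair of losses, a shift and a scale are too few parameters to calibrate even three scores. The potentials in (7) adapt to the whole score distribution while the problem stays jointly convex.

## 4. Summary and Discussion

We have identified the greatest concave variational representation of an $f$-divergence for each admissible link, together with its RKHS dual program. The restricted representation of Ruderman et al. (2012) is the canonical case. For KL it is also worst-case optimal under monotone distortion among all valid quasi-concave objectives. For Rényi orders below one it can be improved by an unbounded amount, and Specht's ratio marks exactly where improvement stops.

The guarantees in section 3 concern population objectives, and we make no claim about sampling error. The empirical program also has a constraint for each pair of sample points, so it is larger than the restricted one. The statistical and computational cost of the tighter objective remains to be determined, as do the sharp constants for Rényi orders above one.
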